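# Structure-Adaptive Coordinate Descent beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many partial derivatives are needed to solve an $\ell_1$-regularized convex problem in dimension $d$ whose solution is nearly $s$-sparse. Under restricted strong convexity with parameter $\gamma$, the Two-Stage APCG method of Tang et al. (2017) is guaranteed to halve the error in about $d\sqrt{L/\gamma}$ calls, where $L$ is the coordinate-wise smoothness constant. That guarantee is local and rests on a non-blowout assumption. With the same oracle, we prove that

$$\tilde O\Big(d+\sqrt{dsL/\gamma}+d^{4/5}(sM/\gamma)^{2/5}\Big)$$

calls per halving suffice, globally and without that assumption. Here $M\in[L,\sqrt d\,L]$ is the Lipschitz constant of a single partial derivative. For the Lasso with correlated Gaussian design the bound is at most $\tilde O(d(sL/\gamma)^{1/5})$. When $sM/\gamma\le\sqrt d$ it is $\tilde O(d)$, which is optimal up to logarithms. The method uses the symmetry of the Hessian to estimate a whole gradient from two partial derivatives, and uses these estimates only to decide which coordinate to update.

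## 1. Introduction

We are concerned with the composite problem

$$x^\star\in\arg\min_{x\in\mathbb R^d}\{F(x):=f(x)+\lambda\|x\|_1\},\tag{1}$$

where $d\ge2$, $\lambda\ge0$, and $f$ is convex and differentiable with coordinate-wise $L$-Lipschitz gradient. One *call* to the coordinate-gradient oracle returns $\nabla_i f(x)$ for a chosen $x$ and $i$. We write $F^\star=F(x^\star)$ and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

### 1.1 Accelerated coordinate descent and adaptive sampling

On $\mu$-strongly convex problems, APCG (Lin et al., 2014) needs $O(d\sqrt{L/\mu}\log\frac1\delta)$ calls for accuracy $\delta$. Restarts extend this rate to quadratic growth (Fercoq and Qu, 2018), and non-uniform sampling replaces $d\sqrt L$ by $\sum_i\sqrt{L_i}$ (Allen-Zhu et al., 2016). The sampling distribution can also be adapted during the run (Stich et al., 2017; Salehi et al., 2018).

### 1.2 Restricted strong convexity and sparse solutions

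In high dimension, strong convexity is replaced by the *restricted strong convexity* (RSC) of Agarwal et al. (2012):

$$D_f(x,x^\star)\ge\frac\gamma2\|x-x^\star\|_2^2-\tau\|x-x^\star\|_1^2,\qquad\forall x\in\mathbb R^d.\tag{2}$$

The closest earlier result is Theorem 3.6 of Tang et al. (2017). It assumes (2), a lower bound on $\lambda$, and $\mu_c:=\gamma/2-8\tau(1+c)^2s>0$ for some $c>0$. It also assumes that the error of APCG never exceeds a fixed multiple of its initial value. After a sublinear first stage, whose length is inversely proportional to the failure probability, it gives the rate $d\sqrt{L/\mu_c}\log\frac1\delta$ down to a statistical error level. Tang et al. (2018) treat an oracle for component gradients in a similar way.

With full gradients, restarted acceleration in the $\ell_1$ geometry halves the error in $\tilde O(\sqrt{sL/\gamma})$ steps (Ilandarideva et al., 2023; Garber, 2025). Loginov et al. (2026) reach error $\tilde O(\Lambda R^2/N^3)$ with $N$ gradients on an $\ell_1$ ball of radius $R$, where $\Lambda$ is the Euclidean smoothness constant. Under RSC this would correspond to $(s\Lambda/\gamma)^{1/3}$ gradients per halving. Dvurechensky et al. (2018) reduce the dependence on $d$ for unregularized problems, but need derivatives in arbitrary directions.

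### 1.3 This work

Let $\kappa=L/\gamma$. The table lists calls per halving of the error, without logarithms.

| Method | Calls |
|---|---|
| Two-Stage APCG, second stage | $d\sqrt\kappa$ |
| Accelerated $\ell_1$ gradient method | $d\sqrt{s\kappa}$ |
| Rate of Loginov et al. (2026) | $d(s\Lambda/\gamma)^{1/3}$ |
| **Theorem 3.7(a)** | $d+\sqrt{ds\kappa}+d^{4/5}(sM/\gamma)^{2/5}$ |

For $s\ll d$, our bound beats $d\sqrt\kappa$ for every $f$ when $s\ll\kappa^{1/4}$, and for Gaussian designs when $s\ll\kappa^{3/2}$. Up to constants, it never exceeds the second row. Since $L\le M\le\Lambda$, it is also at most the third row whenever that row is below $d^2$.

The idea is as follows. In a proximal step for an entropy-like divergence, importance sampling handles any coordinate that moves by no more than its current size. The remaining displacement has small $\ell_1$ norm, but its location is unknown. We track it with an online learner fed by noisy gradient estimates. The learner affects only the sampling probabilities, so every update remains an exact descent step.

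## 2. Estimating a gradient from two partial derivatives

**Definition 2.1** *Let $L$ and $M$ be the smallest constants such that, for all $i,x,y,t$,*

$$|\nabla_if(x+te_i)-\nabla_if(x)|\le L|t|,\qquad|\nabla_if(x)-\nabla_if(y)|\le M\|x-y\|_2 .$$

For another function $\phi$ we write $L_\phi$ and $M_\phi$. The algorithms may use upper bounds on these constants. The constant $M$ bounds the norm of a row of the Hessian, and is the restricted Lipschitz constant of Liu and Wright (2015). Its finiteness is not an extra assumption:

**Lemma 2.2** *We have $D_f(x,y)\le\frac L2\|x-y\|_1^2$ and $L\le M\le\sqrt{L\Lambda}\le\sqrt d\,L$.*

The proof is in Appendix 6.1. Our estimator applies two-point Gaussian smoothing (Nesterov and Spokoiny, 2017; Shamir, 2017) to one partial derivative, chosen by sampling from the difference as in Carmon et al. (2019).

---
**Algorithm 1** Probe$(\phi,x,x^0)$

**Initialize:** $\Delta=x-x^0$, $\varrho=1/(400M_\phi\sqrt d)$. If $\Delta=0$, return $0$.

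1. Independently draw $j$ with probability $|\Delta_j|/\|\Delta\|_1$, a point $y$ uniformly on $[x^0,x]$, and $\xi\sim\mathcal N(0,I_d)$.
2. Compute $Y=[\nabla_j\phi(y+\varrho\xi)-\nabla_j\phi(y-\varrho\xi)]/(2\varrho)$.

**Output:** $g=\|\Delta\|_1\operatorname{sign}(\Delta_j)\,Y\xi$

---

Throughout, $C,C_1,C_2$ are absolute constants.

**Lemma 2.3** *The output of Probe satisfies*

$$\|\mathbb Eg-\nabla\phi(x)+\nabla\phi(x^0)\|_\infty\le\tfrac1{200},\qquad\mathbb E\|g\|_\infty^2\le CM_\phi^2\|x-x^0\|_1^2\log d .$$

**Proof** The function $\bar\phi(y)=\mathbb E\phi(y+\varrho\xi)$ is smooth, and $\|\nabla\bar\phi-\nabla\phi\|_\infty\le M_\phi\varrho\sqrt d=1/400$ everywhere. By Gaussian integration by parts, $\mathbb E[Y\xi\mid j,y]$ is the gradient of $\nabla_j\bar\phi$ at $y$. By symmetry of the Hessian this equals $\nabla^2\bar\phi(y)e_j$. Hence

$$\mathbb Eg=\int_0^1\nabla^2\bar\phi(x^0+t\Delta)\Delta\,dt=\nabla\bar\phi(x)-\nabla\bar\phi(x^0),$$

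which proves the first claim.

Given $j$ and $y$, the variable $Y$ is an odd, $M_\phi$-Lipschitz function of $\xi$. Gaussian concentration gives $\mathbb P(|Y|>t)\le2e^{-t^2/(2M_\phi^2)}$, so $\mathbb EY^4\le16M_\phi^4$. Since $\mathbb E\|\xi\|_\infty^4=O(\log^2d)$, the second claim follows from Cauchy–Schwarz. ∎

## 3. Guided coordinate descent and its convergence analysis

We use a variant of the hyperbolic entropy of Ghai et al. (2020):

$$\Psi_b(x)=\sum_i\big[(|x_i|+b)\log(1+|x_i|/b)-|x_i|\big],\qquad\nabla^2\Psi_b(x)=\operatorname{diag}\Big(\frac1{|x_i|+b}\Big).$$

Fix a radius $R>0$ and set

$$b=R/d,\quad\Psi=\Psi_b,\quad V=D_\Psi,\quad X=[-R,R]^d,\quad B=4R\log(1+d).$$

Strong convexity refers to the $\ell_1$ norm unless stated otherwise. If $P-\beta\Psi$ is convex and $u$ minimizes $P$ over $X$, the optimality condition gives

$$P(x)\ge P(u)+\beta V(x,u),\qquad\forall x\in X.\tag{3}$$

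The next two elementary lemmas are proved in Appendix 6.1.

**Lemma 3.1** *For all $x,y$ and either choice $p\in\{x,y\}$:*

*(a) $\sum_i(|x_i-y_i|-|p_i|-b)_+\le2V(x,y)$, and hence $\|x-y\|_1\le\|p\|_1+R+2V(x,y)$.*

*(b) $\|x-y\|_1^2\le4V(x,y)\,(\|p\|_1+R+V(x,y))$.*

*(c) On $X$, the function $\Psi$ is $\frac1{2dR}$-strongly convex and $\|\nabla\Psi\|_\infty\le\log(1+d)$.*

For a composite function $P=\phi+h$, with $\phi$ smooth and both terms convex, define

$$\Gamma(x,y)=\langle\nabla\phi(x),x-y\rangle+h(x)-h(y),\qquad\operatorname{gap}(x)=\max_y\Gamma(x,y).$$

Computing the gap takes $d$ calls. By Lemma 2.2,

$$P(x)-P(x')\ge\pi(x,x'):=\Gamma(x,x')-\tfrac{L_\phi}2\|x'-x\|_1^2.\tag{4}$$

**Lemma 3.2** *If $h$ is $\mu$-strongly convex on $[x,y]$, then some $x'\in[x,y]$ satisfies $\Gamma(x,y)\le(1+L_\phi/\mu)\,\pi(x,x')$. If $h$ is $\mu$-strongly convex on its whole domain, then*

$$P(x)-\min P\le\operatorname{gap}(x)\le(1+L_\phi/\mu)(P(x)-\min P).\tag{5}$$

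### 3.1 The inner loop

Let $h(x)=\sum_ih_i(x_i)$ be convex and continuous on $X$, and $+\infty$ outside. Given $x^0\in X$, put $w_i=|x_i^0|+b$ and

$$I_i=[\alpha_i^-,\alpha_i^+]:=[x_i^0-w_i,\,x_i^0+w_i]\cap[-R,R].$$

We measure the cost of moving beyond these intervals by $\tilde h(q)=\sum_i\tilde h_i(q_i)$, where

$$\tilde h_i(t)=\begin{cases}h_i(\alpha_i^++t)-h_i(\alpha_i^+),&t\ge0,\\ h_i(\alpha_i^-+t)-h_i(\alpha_i^-),&t\le0.\end{cases}$$

The slopes of $h_i$ are nondecreasing. Therefore $\tilde h$ is convex and

$$h(p+q)\le h(p)+\tilde h(q),\qquad\forall p\in\textstyle\prod_iI_i,\ q\in\mathbb R^d.\tag{6}$$

Write $\chi_t(q)=\langle\nabla\phi(x^t),q\rangle+\tilde h(q)$. The algorithm knows only $\chi_0$. Its guide $q^t$ is produced by regularized dual averaging (Xiao, 2010).

---
**Algorithm 2** GCD$(P,x^0,v)$ – Guided Coordinate Descent

**Initialize:** compute $\nabla\phi(x^0)$. Set $G^2=C_1M_\phi^2Bv\log d$, $m=\lceil C_2(d+L_\phi B+G^2\log d)\rceil$ and $\Phi_0=60G^2\Psi_{v/d}$.

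**for** $t=0,\dots,m-1$ **do**

1. Let $q^t$ minimize $\Phi_t+\chi_0$ over $\{\|q\|_1\le2v\}$.
2. Put $W_i=|x_i^t|+2w_i+|q_i^t|$. Draw $i$ with probability proportional to $1+L_\phi W_i$.
3. Let $x^{t+1}$ maximize $\pi(x^t,\cdot)$ over $x^t+\mathbb Re_i$ (a proximal coordinate step).
4. Set $g^t=\text{Probe}(\phi,x^t,x^0)$ and $\Phi_{t+1}=\Phi_t+\chi_0+\langle g^t,\cdot\rangle$.

**Output:** $x^m$

---

**Lemma 3.3** *(Key lemma) GCD makes $O(d+L_\phi B+M_\phi^2Bv\log^2d)$ calls and never increases $P$. Suppose that $h-\beta\Psi$ is convex with $\beta\ge1$, that the minimizer $u$ of $P$ has $\|u\|_1\le7B$, and that $P(x^0)-P(u)\le\beta v$ with $0<v\le2B$. Then $P(x^m)-P(u)\le\beta v/4$ with probability at least $1/2$.*

**Proof** Each iteration makes at most three calls. Monotonicity follows from (4), since $\pi(x^t,x^t)=0$.

*Location of the iterates.* Monotonicity and (3) give $V(x^t,u)\le v$. By Lemma 3.1(b), $\|x^t-u\|_1^2\le40Bv$. Hence $\|x^t\|_1\le16B$ and $\|x^t-x^0\|_1^2\le160Bv$. For $C_1$ large enough, Lemma 2.3 gives $\mathbb E\|g^t\|_\infty^2\le G^2$. The sampling weights sum to at most $Z:=d+54L_\phi B$.

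*Splitting the minimizer.* Let $\bar u$ be the projection of $u$ onto $\prod_iI_i$, and let $q^\star=u-\bar u$. By construction $h(u)=h(\bar u)+\tilde h(q^\star)$. Lemma 3.1(a) with $p=x^0$ gives $\|q^\star\|_1\le2V(x^0,u)\le2v$.

Put $y^t=\bar u+q^t$. By (6), $h(y^t)\le h(\bar u)+\tilde h(q^t)<\infty$. With the convexity of $\phi$ this yields

$$P(x^t)-P(u)\le\Gamma(x^t,u)\le\Gamma(x^t,y^t)+\chi_t(q^t)-\chi_t(q^\star).\tag{7}$$

*The coordinate step.* We have $|y_i^t|+b\le2w_i+|q_i^t|$, so $h_i$ is $1/W_i$-strongly convex between $x_i^t$ and $y_i^t$. Let $\pi_i\ge0$ be the maximum in step 3 when $i$ is drawn. The function $\Gamma(x^t,\cdot)$ is separable. Applying Lemma 3.2 to each coordinate, and then (4), gives

$$\Gamma(x^t,y^t)\le\sum_i(1+L_\phi W_i)\pi_i\le Z\,\mathbb E[P(x^t)-P(x^{t+1})\mid\text{past}].$$

Therefore

$$\mathbb E\sum_{t<m}\Gamma(x^t,y^t)\le Z\beta v.\tag{8}$$

*The guide.* All minima here are over $\{\|q\|_1\le2v\}$. On this ball $0\le\Psi_{v/d}\le2v\log(1+2d)$, and $\Psi_{v/d}$ is $\frac1{3v}$-strongly convex by Cauchy–Schwarz. Thus $\Phi_t+\chi_0$ is $20G^2/v$-strongly convex with minimizer $q^t$, and

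$$\min\Phi_{t+1}\ge\Phi_t(q^t)+\chi_0(q^t)+\langle g^t,q^t\rangle-\frac{v\|g^t\|_\infty^2}{40G^2}.$$

Use $\Phi_t(q^t)\ge\min\Phi_t$, sum over $t$, and use $\min\Phi_0=0$ and $\min\Phi_m\le\Phi_m(q^\star)$:

$$\sum_{t<m}\big[\chi_0(q^t)-\chi_0(q^\star)+\langle g^t,q^t-q^\star\rangle\big]\le120G^2v\log(1+2d)+\sum_{t<m}\frac{v\|g^t\|_\infty^2}{40G^2}.$$

The point $q^t$ is fixed before $g^t$ is drawn, and $\|q^t-q^\star\|_1\le4v$. Lemma 2.3 therefore gives

$$\mathbb E\sum_{t<m}[\chi_t(q^t)-\chi_t(q^\star)]\le120G^2v\log(1+2d)+\frac{mv}{40}+\frac{mv}{50}.\tag{9}$$

Combining (7)–(9) with monotonicity, we obtain for $C_2$ large enough

$$\mathbb E P(x^m)-P(u)\le\beta v\Big(\frac{Z+120G^2\log(1+2d)}m+\frac1{40}+\frac1{50}\Big)\le\frac{\beta v}8 .$$

Markov's inequality completes the proof. ∎

### 3.2 A certified proximal step

Let $r$ be finite, convex and separable, and let $z\in X$. Define $P_\beta=\phi+r+\beta V(\cdot,z)$ on $X$, with minimizer $u_\beta$. The next routine minimizes $P_1$ at a cost governed by the unknown movement $V_\star=V(u_1,z)$.

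---
**Algorithm 3** Prox$(\phi,r,z,\zeta)$

**Initialize:** let $\beta_0$ be the least power of two with $\beta_0\ge1+2dRL_\phi$. Set $\ell'=\lceil2\log_2(2\beta_0B/\zeta)\rceil$ and $k_0=\lceil\log_2(4\ell')\rceil$.

**for** $i=0,1,\dots$, with $v=\min\{B,2^i\zeta\}$, **do**

1. Let $x$ minimize $\langle\nabla\phi(z),\cdot\rangle+r+2\beta_0V(\cdot,z)$ over $X$.
2. For $\beta=\beta_0,\beta_0/2,\dots,1$: repeat $k_0$ times $x\leftarrow\text{GCD}(P_\beta,x,2v)$.
3. For $v'=v/2,v/8,v/32,\dots$ while $v'>\zeta/\beta_0$: repeat $k_0$ times $x\leftarrow\text{GCD}(P_1,x,v')$.
4. If $\operatorname{gap}(x)\le\zeta$ for $P_1$, **output** $x$.

---

**Lemma 3.4** *If $\|z\|_1\le2B$, $V_\star\le B$ and $0<\zeta\le B/d$, then the expected number of calls made by Prox is*

$$O\big(\ell'^4\,[\,d+L_\phi B+M_\phi^2B(V_\star+\zeta)\,]\big).$$

**Proof** We first show that a trial with $v\ge V_\star$ stops with probability at least $3/4$.

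Adding $P_\beta(u_\beta)\le P_\beta(u_1)$ and $P_1(u_1)\le P_1(u_\beta)$ shows that $V(u_\beta,z)\le V_\star$ for $\beta\ge1$. By Lemma 3.1(a), $\|u_\beta\|_1\le7B$.

Lemmas 2.2 and 3.1(c) give $0\le D_\phi(\cdot,z)\le\beta_0V(\cdot,z)$ on $X$. Up to a constant, the function minimized in step 1 thus lies between $P_{\beta_0}$ and $P_{\beta_0}+\beta_0V(\cdot,z)$. So the first level starts with error at most $\beta_0v$.

Suppose that level $\beta$ starts with error at most $2\beta v$. By Lemma 3.3 and monotonicity, it ends with error at most $\beta v/2$, except with probability $2^{-k_0}$. For the next level $\beta'=\beta/2$ we then have

$$P_{\beta'}(x)\le P_\beta(x)\le P_\beta(u_{\beta'})+\beta'v\le P_{\beta'}(u_{\beta'})+2\beta'v,$$

so the invariant persists. Step 2 ends with error at most $v/2$ for $P_1$. In the same way, step 3 reduces the error to $\zeta/\beta_0$, and then the test passes by (5). There are at most $\ell'$ levels in all, so the failure probability is at most $\ell'2^{-k_0}\le1/4$.

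A trial costs $O(\ell'k_0[d+L_\phi B+M_\phi^2Bv\log^2d])$ calls. At most $\ell'$ trials have $v<V_\star$, and their values of $v$ sum to at most $2V_\star$. Number the remaining trials $k=0,1,\dots$. Trial $k$ is reached with probability at most $4^{-k}$ and has $v\le2^k(2V_\star+\zeta)$. Summing, with $\log d\le\ell'$, proves the claim. ∎

### 3.3 Acceleration

The outer loop is the contracting proximal method of Doikov and Nesterov (2020), with a correction step as in Monteiro and Svaiter (2013). We state it with the starting point translated to the origin.

---
**Algorithm 4** AGCD$(f,r,R,\epsilon)$ – Accelerated GCD

**Initialize:** $x_0=z_0=0$ and

$$T=\Big\lceil\max\Big\{\Big(\frac{LB^2}{d\epsilon}\Big)^{1/2},\Big(\frac{M^2B^4}{d\epsilon^2}\Big)^{1/5}\Big\}\Big\rceil,\quad\eta=\frac B{\epsilon T^2},\quad\zeta=\frac R{4dT^2},\quad A_k=\frac{\eta k(k+1)}2 .$$

**for** $k=0,\dots,T-1$ **do**

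1. Set $\theta_k=\frac2{k+2}$, $a_k=\theta_kA_{k+1}=A_{k+1}-A_k$, and $\phi_k(z)=A_{k+1}f((1-\theta_k)x_k+\theta_kz)$.
2. Compute $\bar z_k=\text{Prox}(\phi_k,a_kr,z_k,\zeta)$. Let $z_{k+1}$ be the maximizer defining $\operatorname{gap}(\bar z_k)$.
3. Set $x_{k+1}=(1-\theta_k)x_k+\theta_k\bar z_k$.

**Output:** $x_T$

---

**Proposition 3.5** *Suppose that $H=f+r$ has a minimizer $\hat x$ with $\|\hat x\|_1\le R$. Then the output of AGCD always satisfies $H(x_T)-H(\hat x)\le\epsilon$, and the expected number of calls is*

$$O\Big(\Big[d+\sqrt{dLR^2/\epsilon}+d^{4/5}(MR^2/\epsilon)^{2/5}\Big]\log^5(d+LR^2/\epsilon)\Big).$$

**Proof** Let $P=\phi_k+a_kr+V(\cdot,z_k)$. Applying (3) to $-\Gamma(\bar z_k,\cdot)$, which is minimized at $z_{k+1}$, gives

$$P(\bar z_k)-P(\hat x)\le\Gamma(\bar z_k,\hat x)\le\zeta-V(\hat x,z_{k+1}).$$

By convexity,

$$A_{k+1}H(x_{k+1})\le\phi_k(\bar z_k)+a_kr(\bar z_k)+A_kr(x_k),\qquad\phi_k(\hat x)\le A_kf(x_k)+a_kf(\hat x).$$

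Hence $\mathcal T_k:=A_k(H(x_k)-H(\hat x))+V(\hat x,z_k)\ge0$ satisfies $\mathcal T_{k+1}+V(\bar z_k,z_k)\le\mathcal T_k+\zeta$. Since $\mathcal T_0=\Psi(\hat x)\le B/4$ and $T\zeta\le B/4$,

$$\mathcal T_{k+1}+\sum_{j\le k}V(\bar z_j,z_j)\le B/2.\tag{10}$$

The accuracy claim follows because $A_T\ge B/(2\epsilon)$.

We turn to the cost. Let $z_k^\star$ be the exact minimizer at step $k$, and let $V_k=V(z_k^\star,z_k)$. Its gap is zero, so (10) would also hold if $z_k^\star$ were returned at that step. Thus $V_k\le B$. Moreover (10) and Lemma 3.1(a) give $\|z_k\|_1\le3R+B\le2B$. So Lemma 3.4 applies at every step.

By (3), (5) and Lemma 3.1(c), $\|\bar z_k-z_k^\star\|_1\le\sqrt{4dR\zeta}=R/T$. The function $V(\cdot,z_k)$ is $2\log(1+d)$-Lipschitz on $X$. Hence (10) implies $\sum_kV_k\le B$ on every run.

Since $A_{k+1}\theta_k^2\le2\eta$, we have $L_{\phi_k}\le2\eta L$ and $M_{\phi_k}\le2\eta M$. The brackets in Lemma 3.4 therefore sum to at most

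$$dT+\frac{2LB^2}{\epsilon T}+\frac{8M^2B^4}{\epsilon^2T^4}\le11\,dT.$$

Finally, $M\le\sqrt dL$ gives $\ell'=O(\log(d+LR^2/\epsilon))$. Substituting $T$ and $B$ proves the bound. ∎

### 3.4 Global convergence under restricted strong convexity

Fix an integer $s\ge1$, and let $\sigma$ be the $\ell_1$ norm of $x^\star$ outside its $s$ largest entries in magnitude. For a target accuracy $\delta>0$, let

$$Q\ge\sqrt{s/\gamma}+2\sigma/\sqrt\delta.\tag{11}$$

We combine continuation in the regularization parameter (Xiao and Zhang, 2013; Lin and Xiao, 2015) with the cone argument of Agarwal et al. (2012).

**Lemma 3.6** *(Localization) Assume (2) with $16\tau s\le\gamma$. Let $\epsilon\ge\delta/10$ and $\nu=\sqrt\epsilon/Q$. If $F(x)+\nu\|x\|_1\le F^\star+\nu\|x^\star\|_1+\epsilon$, then*

$$F(x)-F^\star\le10\epsilon,\qquad\max\{\|x-x^\star\|_1,\ \sqrt s\,\|x-x^\star\|_2\}\le20Q\sqrt\epsilon.$$

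**Proof** Put $\Delta=x-x^\star$ and $E=F(x)-F^\star$. Optimality of $x^\star$ gives $E\ge D_f(x,x^\star)$, so (2) implies

$$\sqrt s\,\|\Delta\|_2\le\sqrt{2sE/\gamma}+\|\Delta\|_1/\sqrt8.\tag{12}$$

Separating the $s$ largest entries of $x^\star$ gives $\|x\|_1-\|x^\star\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2-2\sigma$. Insert this and (12) into the hypothesis, and use $2\nu\sqrt{2sE/\gamma}\le E/2+4s\nu^2/\gamma$. The result is

$$\frac E2+\frac\nu4\|\Delta\|_1\le\epsilon+\frac{4s\nu^2}\gamma+2\nu\sigma\le5\epsilon,$$

where the last step uses (11) and $\delta\le10\epsilon$. This bounds $E$ and $\|\Delta\|_1$, and (12) then bounds $\|\Delta\|_2$. ∎

---
**Algorithm 5** Multi-Stage AGCD

**Inputs:** $\delta$ and $Q$.

**Initialize:** $x^{(0)}=0$ and $\bar\nu=(\|\nabla f(0)\|_\infty-\lambda)_+$. Let $J\ge0$ be the least integer with $2^J\delta/10\ge Q^2\bar\nu^2$. Set

$$\epsilon_j=2^{J-j}\delta/10,\qquad F_j=F+\frac{\sqrt{\epsilon_j}}Q\|\cdot\|_1,\qquad R_j=50Q\sqrt{\epsilon_j}.$$

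**for** $j=1,\dots,J$ **do:** obtain $x^{(j)}$ by running AGCD on $F_j$ from $x^{(j-1)}$, with radius $R_j$ and accuracy $\epsilon_j$.

**Output:** $x^{(J)}$

---

We can now state the main result.

**Theorem 3.7** *Assume (2) with $16\tau s\le\gamma$. Let $\delta>0$, let $Q$ satisfy (11), and put*

$$\ell=\log(d+LQ^2),\qquad\mathcal J=\log\big(2+LQ^2(F(0)-F^\star)/\delta\big).$$

*(a) Algorithm 5 stops almost surely, and its output always satisfies $F(x^{(J)})-F^\star\le\delta$. Its number $N$ of coordinate-gradient calls obeys*

$$\mathbb EN\le C\,\ell^5\mathcal J\,\Big[d+\sqrt{dLQ^2}+d^{4/5}(MQ^2)^{2/5}\Big].\tag{13}$$

*(b) If AGCD is replaced by the regularized APCG stage described in the proof, the same guarantee holds with $\mathbb EN\le C\,\ell\,\mathcal J\,d\sqrt{LQ^2/s}$.*

**Remarks:**

- If $x^\star$ is $s$-sparse, we may take $Q^2=s/\gamma$ for every $\delta>0$. The convergence is then globally linear, with no error floor and no condition on $\lambda$.
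- The hypotheses of Tang et al. (2017, Theorem 3.6) imply ours. Appendix 6.2 shows that in their accuracy range one may take $Q^2=81(1+c)^2(s/\gamma+\sigma^\dagger/\lambda)$, where $\sigma^\dagger$ is the $\ell_1$ tail of their reference point. For fixed $c$ and $\sigma^\dagger=O(s\lambda/\gamma)$, this is $O(s/\gamma)$.
- With $Q^2=O(s/\gamma)$, part (b) recovers their rate up to logarithms, without the sublinear stage or the non-blowout assumption. It is the better choice when $s$ is large.
- Restarting whenever twice the bound on $\mathbb EN$ is exceeded gives confidence $1-\rho$ within $\lceil\log_2(1/\rho)\rceil$ attempts. The earlier theorem pays $1/\rho$ in its first stage.
- The theorem counts oracle calls in exact arithmetic. Probes are made at dense points, and each update of the guide involves all $d$ coordinates. We claim no improvement in running time.

**Proof** Call a point $j$-good if it satisfies the hypothesis of Lemma 3.6 with $\epsilon=\epsilon_j$. Every $\epsilon_j$-minimizer of $F_j$ is $j$-good. The origin minimizes $F_0$, because $\sqrt{\epsilon_0}/Q\ge\bar\nu$.

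Suppose that $x^{(j-1)}$ is $(j-1)$-good. The function $F_j$ is coercive, so it has a minimizer $\hat x_j$, which is $j$-good. Applying Lemma 3.6 to both points gives

$$\max\{\|x^{(j-1)}-\hat x_j\|_1,\ \sqrt s\,\|x^{(j-1)}-\hat x_j\|_2\}\le20(1+\sqrt2)Q\sqrt{\epsilon_j}\le R_j.\tag{14}$$

By Proposition 3.5, $x^{(j)}$ is $j$-good. Induction and Lemma 3.6 give $F(x^{(J)})-F^\star\le10\epsilon_J=\delta$.

The best coordinate step from the origin decreases $F$ by at least $\bar\nu^2/(2L)$, so $J=O(\mathcal J)$. Since $R_j^2/\epsilon_j=2500Q^2$, Proposition 3.5 yields (13).

For (b), let $\mu=s\epsilon_j/R_j^2$ and $P=F_j+\frac\mu2\|\cdot-x^{(j-1)}\|_2^2$. By (14), $\min P\le\min F_j+\epsilon_j/2$. By (14) and Lemma 3.6, the initial error for $P$ is at most $20\epsilon_j+R_j\sqrt{\epsilon_j}/Q=70\epsilon_j$.

We use the theorem of Lin et al. (2014). If the smooth part has coordinate constants $L'$ and Euclidean strong convexity $\mu$, and the other part is convex and separable, then after $k$ APCG steps the expected error is at most $2(1-\sqrt{\mu/L'}/d)^k$ times the initial error. We apply it with the quadratic in the smooth part, so that $L'=L+\mu$.

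To test the result, we compute the gap with $\phi=f$, so that $h$ is $\mu/d$-strongly convex. By (5) and Markov's inequality, $O(\ell d\sqrt{1+L/\mu})$ steps give a gap of at most $\epsilon_j/2$ with probability at least $1/2$. Repeating until this test passes produces an $\epsilon_j$-minimizer of $F_j$.

Finally, (2) along a coordinate gives $L\ge\gamma-2\tau\ge7\gamma/8$. Hence $1+L/\mu=O(LQ^2/s)$, which proves (b). ∎

## 4. An adaptive variant that does not need $\gamma$, $s$ or $M$

Tang et al. (2017) estimate their RSC constant by a heuristic. Because our stages are certified, a grid search has a provable guarantee.

For $i\ge0$ and $0\le j\le\lceil\frac12\log_2d\rceil$, run a copy of Algorithm 5 with $2^i/\sqrt L$ in place of $Q$ and $2^jL$ in place of $M$. Interleave the copies so that copy $(i,j)$ receives a share of the calls proportional to $(i+1)^{-2}$. At any time, report the output of a finished copy with the largest $i$.

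**Corollary 4.1** *Under the hypotheses of Theorem 3.7, with equality in (11), the reported point becomes and remains $\delta$-accurate after an expected number of calls that is $O(\ell^3)$ times the bound (13).*

**Proof** Since $LQ^2\ge7/8$, some copy overestimates both $Q$ and $M$ by factors between $1$ and $2$. It has $i=O(\ell)$, so its share of the calls is $\Omega(\ell^{-3})$. Once it finishes, every reported copy satisfies (11). The accuracy claims in Proposition 3.5 and Theorem 3.7 did not use the value of $M$, so every later report is $\delta$-accurate. ∎

## 5. Examples and lower bounds

**Corollary 5.1** *If $Q^2=O(s/\gamma)$, the expected number of calls per halving of the error is:*

*(a) $\tilde O(d(s\kappa)^{2/5}+\sqrt{ds\kappa})$ for every $f$;*

*(b) $\tilde O(d(s\kappa)^{1/5})$ if $s\Lambda=O(d\gamma)$;*

*(c) $\tilde O(d)$ if $sM=O(\gamma\sqrt d)$.*

**Proof** Substitute into (13). Use $M^2\le dL^2$ for (a), $M^2\le L\Lambda$ and $L\le\Lambda$ for (b), and $L\le M$ for (c). ∎

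Case (b) covers the main example of Tang et al. (2017): the Lasso with $n\le d$ independent rows drawn from $\mathcal N(0,\Sigma)$. There $\tau$ is of order $\|\Sigma\|\log d/n$. The standard bound on the norm of a Gaussian matrix gives $\Lambda\le9\|\Sigma\|d/n$ with probability at least $1-e^{-d/2}$. So $16\tau s\le\gamma$ already implies $s\Lambda=O(d\gamma)$. If also $n\ge s^2L\|\Sigma\|/\gamma^2$, then case (c) applies.

Two standard constructions put case (c) in context.

**Every method needs $\Omega(d)$ calls.** Take $f(x)=\frac\gamma2\|x-te_j\|_2^2$ with $j$ uniform, and $t$ so large that the sets of $\delta$-accurate points for different $j$ are disjoint. Until index $j$ is queried, the answers are those of $\frac\gamma2\|x\|_2^2$. So $N$ calls succeed with probability at most $(N+1)/d$.

**Better sampling alone cannot give case (c).** Call a method *zero-respecting* if its query points and output are supported on indices that have already returned a nonzero derivative. Started at the origin, APCG has this property under any sampling rule, as do the proximal gradient method and greedy coordinate descent. We hide Nesterov's chain on random distinct indices $i_1,\dots,i_s$, in the manner of Carmon et al. (2021):

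$$f(x)=\frac12(1-x_{i_1})^2+\frac12\sum_{t<s}(x_{i_t}-x_{i_{t+1}})^2+\frac\gamma2\|x\|_2^2,\qquad\gamma=\frac1{4s^2},\quad\lambda\le\frac\gamma2 .$$

Here $x^\star$ is $s$-sparse and $L\le M\le3$. The indicator vector of the chain has value at most $1/(4s)$, whereas $F(x)\ge1/(2s)$ whenever $x_{i_s}=0$. So any accuracy below $1/(4s)$ requires finding $i_s$.

Until $i_t$ is found, the later indices answer exactly like indices off the chain. At that moment $i_{t+1}$ is therefore uniform among $d-t$ candidates, and finding it takes at least $(d-t)/2$ further calls on average. The total is at least $s(d-s)/2$.

For $s=\lfloor d^{1/6}\rfloor$ and $\delta=1/(8s)$, zero-respecting methods thus need $\Omega(d^{7/6})=\Omega(d\sqrt\kappa)$ calls, while Algorithm 5 needs $\tilde O(d)$. We do not know whether the exponent $2/5$ in (13) is optimal when $sM/\gamma\gg\sqrt d$.

## 6. Appendix

### 6.1 The proofs for Lemmas 2.2, 3.1 and 3.2

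**Lemma 2.2.** The point $x$ is a convex combination of the points $y\pm\|x-y\|_1e_i$. Convexity of $D_f(\cdot,y)$ gives the first claim, and hence $\Lambda\le dL$. A coordinate gradient step on the nonnegative function $D_f(\cdot,y)$ shows that

$$|\nabla_if(x)-\nabla_if(y)|^2\le2LD_f(x,y)\le L\Lambda\|x-y\|_2^2.$$

The inequality $L\le M$ is immediate. ∎

**Lemma 3.1.** Put $t_i=|x_i-y_i|$ and $w_i=|p_i|+b$. On $[x,y]$, the $i$-th diagonal entry of $\nabla^2\Psi$ is at least $1/(w_i+t_i)$. Hence $2V(x,y)\ge\sum_it_i^2/(w_i+t_i)$. Part (a) follows from $t^2/(w+t)\ge(t-w)_+$.

Cauchy–Schwarz gives $\|t\|_1^2\le2V(x,y)(\|w\|_1+\|t\|_1)$, and inserting (a) gives (b). For (c), on $X$ we have $\nabla^2\Psi\succeq I/(2R)$ and $|\nabla_i\Psi(x)|=\log(1+|x_i|/b)\le\log(1+d)$. ∎

**Lemma 3.2.** Take $x'=x+\theta(y-x)$ with $\theta=\mu/(\mu+L_\phi)$. Strong convexity gives

$$\Gamma(x,x')\ge\theta\,\Gamma(x,y)+\tfrac\mu2\theta(1-\theta)\|y-x\|_1^2=\theta\,\Gamma(x,y)+\tfrac{L_\phi}2\|x'-x\|_1^2.$$

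This is the first claim. With (4) it gives the upper bound in (5). The lower bound follows from $P(x)-P(y)\le\Gamma(x,y)$. ∎

### 6.2 The value of $Q$ under the hypotheses of Tang et al. (2017)

Their theorem takes a set $S$ of size $s$ and a reference point $x^\dagger$ with $\lambda\ge(1+1/c)\|\nabla f(x^\dagger)\|_\infty$, where $\lambda>0$. Put

$$\Delta=x^\star-x^\dagger,\qquad\sigma^\dagger=\|x^\dagger_{S^c}\|_1,\qquad\varepsilon=2\sqrt s\|\Delta\|_2+4\sigma^\dagger.$$

It requires $\delta>\lambda\varepsilon$ and $\mu_c>0$. The latter means $16\tau(1+c)^2s<\gamma$.

Convexity of $f$ and splitting along $S$ give

$$0\le F(x^\dagger)-F^\star\le\frac{c\lambda}{1+c}\|\Delta\|_1-\lambda\big(\|\Delta\|_1-2\|\Delta_S\|_1-2\sigma^\dagger\big)\le\lambda\Big(\varepsilon-2\sigma^\dagger-\frac{\|\Delta\|_1}{1+c}\Big).$$

Hence $\sigma\le\|\Delta\|_1+\sigma^\dagger\le(1+c)\varepsilon$ and $F(x^\dagger)-F^\star\le\lambda\varepsilon$. Now (2) at $x^\dagger$ gives

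$$\frac\gamma{8s}(\varepsilon^2-8\sigma^\dagger\varepsilon)\le\frac\gamma2\|\Delta\|_2^2\le\lambda\varepsilon+\frac{\gamma\varepsilon^2}{16s},$$

so $\varepsilon\le16(\sigma^\dagger+s\lambda/\gamma)$. For $\delta>\lambda\varepsilon$ it follows that $\sigma^2/\delta\le16(1+c)^2(s/\gamma+\sigma^\dagger/\lambda)$. Thus $Q=9(1+c)\sqrt{s/\gamma+\sigma^\dagger/\lambda}$ satisfies (11). ∎

## References

- A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.
- Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.
- Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.
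- N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.
- P. Dvurechensky, E. Gorbunov, A. Gasnikov. An accelerated directional derivative method for smooth stochastic convex optimization. arXiv:1804.02394, 2018.
- O. Fercoq, Z. Qu. Restarting the accelerated coordinate descent method with a rough strong convexity estimate. arXiv:1803.05771, 2018.
- D. Garber. First-order sparse convex optimization: better rates with sparse updates. arXiv:2506.19075, 2025.
- U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.
- S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. Preprint, 2023.
- Q. Lin, Z. Lu, L. Xiao. An accelerated proximal coordinate gradient method. *NIPS*, 2014.
- Q. Lin, L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput. Optim. Appl.*, 2015.
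- J. Liu, S. Wright. Asynchronous stochastic coordinate descent: parallelism and convergence properties. *SIAM J. Optim.*, 2015.
- T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- F. Salehi, P. Thiran, L. E. Celis. Coordinate descent with bandit sampling. *NeurIPS*, 2018.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- S. Stich, A. Raj, M. Jaggi. Safe adaptive importance sampling. *NIPS*, 2017.
- J. Tang, F. Bach, M. Golbabaee, M. Davies. Structure-adaptive, variance-reduced, and accelerated stochastic optimization. arXiv:1712.03156, 2017.
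- J. Tang, M. Golbabaee, F. Bach, M. Davies. Rest-Katyusha: exploiting the solution's structure via scheduled restart schemes. *NeurIPS*, 2018.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
- L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.
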